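# The Cost of Removing Bias: Tight Approximation Thresholds for Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation algorithm bounds the total cost of its solution, but says nothing about which part of a population bears that cost. We ask for guarantees that hold for every subgroup at once. Subgroups are colours on the vertices of a graph, and each colour has a budget.

For Feedback Vertex Set with any number of disjoint colours, we give a 3-approximation for all budgets simultaneously. When the colours partition the vertices, we also obtain a 3-approximation for the smallest exactly proportional solution. For both problems, every constant ratio below 3 is NP-hard, even on graphs of treewidth two. For a fixed number of colours, which may overlap, we give a randomized $(2+\varepsilon)$-approximation for all budgets simultaneously. This is optimal under the Unique Games Conjecture. Finally, with arbitrarily many disjoint colours, the budgeted versions of Odd Cycle Transversal and of deletion to any fixed treewidth $\eta\ge2$ have no constant-factor approximation unless P = NP.

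## 1 Introduction

Suppose that a utility must shut down some stations so that its network has no loops. Each station serves a district. This is Feedback Vertex Set (FVS), and the classical algorithms [3,5] shut down at most twice the necessary number of stations. They may, however, put all the closures in one small district, even when some other plan treats every district gently. A district needs a guarantee about its own share.

Akhtar, Madathil, Misra and Philip [2] proposed a model for such questions. An $n$-vertex graph $G=(V,E)$ comes with colour classes $V_1,\dots,V_t\subseteq V$. Write $n_i=|V_i|$ and $c_i(S)=|S\cap V_i|$. For a vertex deletion problem $\Pi$ and rationals $0\le\alpha\le1\le\beta$, their problem is the following.

> **$(\alpha,\beta)$-UnBiased $\Pi$**
>
> **Input:** A coloured graph $G$.
>
> **Task:** Find a smallest solution $S$ with $\alpha|S|n_i/n\le c_i(S)\le\beta|S|n_i/n$ for all $i$.

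The case $\alpha=\beta=1$ is called UnBiased $\Pi$. They gave parameterized algorithms for Vertex Cover and FVS with a prescribed count for each colour. They left approximation, and further problems such as Odd Cycle Transversal, for future work. To discuss approximation, we treat the prescribed counts as upper bounds.

> **Budgeted $\Pi$**
>
> **Input:** A coloured graph $G$ and integers $k_1,\dots,k_t\ge0$.
>
> **Task:** Find a solution $S$ with $c_i(S)\le k_i$ for all $i$.

A *$\rho$-approximation* for Budgeted $\Pi$ either finds a solution with $c_i(S)\le\rho k_i$ for every $i$, or correctly reports that no solution meets the original budgets.

Merging all colours into one weight function gives ratio $2t$ for Budgeted FVS. Our first result removes the dependence on $t$.

**Theorem 1.** *Let the number $t$ of colours be part of the input.*

*(a) If each vertex has at most $\Delta\ge1$ colours, a deterministic polynomial-time algorithm finds a feedback vertex set with $c_i(S)\le3k_i+\Delta-1$ for all $i$, or correctly reports that the budgets cannot be met. For disjoint colours this is a 3-approximation.*

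*(b) If the colours partition $V$, then $(\alpha,\beta)$-UnBiased FVS has a deterministic polynomial-time 3-approximation. Its output satisfies the proportionality constraints exactly.*

*(c) For arbitrary overlaps, (a) holds with the bound $3k_i+O(\sqrt{k_i\log 2t}+\log 2t)$, by a randomized algorithm with expected polynomial running time.*

The increase from the classical ratio 2 to 3 cannot be avoided. It is necessary even on graphs where ordinary FVS is solvable in linear time.

**Theorem 2.** *For every $\varepsilon>0$, Budgeted FVS and UnBiased FVS are NP-hard to approximate within $3-\varepsilon$ when $t$ is part of the input. This holds on graphs of treewidth at most two whose colours partition $V$ into classes of equal size. For Vertex Cover, the same holds with $2-\varepsilon$ on forests of stars.*

With a fixed number of colours, the classical ratio returns. This is the most involved of our results, and it allows arbitrary weights in place of colours.

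**Theorem 3.** *Fix $t$ and $\varepsilon>0$. Given a graph, weights $w_1,\dots,w_t:V\to\mathbb Q_{\ge0}$ and budgets $k_1,\dots,k_t$, a randomized algorithm with expected polynomial running time either finds a feedback vertex set with $w_i(S)\le(2+\varepsilon)k_i$ for all $i$, or correctly reports that the budgets cannot be met.*

Under the Unique Games Conjecture, 2 cannot be lowered even for $t=1$ [17].

Vertex Cover and FVS are the cases $\eta=0$ and $\eta=1$ of Treewidth-$\eta$ Deletion, where $G-S$ must have treewidth at most $\eta$. Constant ratios for arbitrarily many colours end with these two cases.

**Theorem 4.** *Unless P = NP, Budgeted Odd Cycle Transversal and, for each fixed $\eta\ge2$, Budgeted Treewidth-$\eta$ Deletion have no polynomial-time constant-factor approximation. Here the colours are disjoint, $t$ is part of the input, and one budget is zero.*

Budgeted Vertex Cover has a 2-approximation by threshold rounding of its LP (cf. [6]). So, for disjoint colours and assuming P ≠ NP, the best ratio for Budgeted Treewidth-$\eta$ Deletion is 2 for $\eta=0$, is 3 for $\eta=1$, and is unbounded for $\eta\ge2$.

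## 2 Related Work

Colour constraints on FVS and on hitting sets have mainly been studied through exact parameterized algorithms [2,15,20]. Blum et al. [6] give a 2-approximation for minimizing the largest intersection of a vertex cover with a family of sets. Another line of work imposes a coverage demand for each colour (see [4]), whereas we limit how much is taken from each colour. We know of no earlier constant ratio independent of $t$ for Budgeted FVS.

Our relaxation descends from the inequalities of Chudak et al. [10]; see also Fujito's matroidal treatment [12]. Chandrasekaran et al. [7] gave polynomial-time solvable relaxations with integrality gap 2. They also observed that the constraints become supermodular when all coordinates are small. Chandrasekaran, Chekuri and Kulkarni [8] recently obtained an iterative rounding 2-approximation, by showing that every extreme point has a coordinate of value at least $1/2$ when $G$ has a cycle. These results concern one objective, and that extreme point property is lost when budget constraints are added.

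We use several established techniques. The counting argument in Theorem 1(a) is that of Király, Lau and Singh [18]. The use of low-dimensional faces to handle a few budgets follows Grandoni et al. [13]. Our variance bound is a Dobrushin-type influence argument [11], and we calibrate probabilities by simulation as in [1]. The hardness proofs start from a theorem of Guruswami and Lee [14]. The construction for Theorem 2 is in the spirit of Zykov's graphs. The one for Theorem 4 resembles gadgets for min-max cuts [16].

## 3 Preliminaries

Graphs are finite and simple. We write $E[U]$ for the edges inside $U$, $x(U)=\sum_{v\in U}x_v$, and $z^+=\max\{z,0\}$. We use standard facts about submodular minimization, the ellipsoid method, matroid polytopes and uncrossing [19,21].

Let $P(G)$ consist of all $x\in[0,1]^V$ such that every nonempty $E'\subseteq E$, with set of endpoints $U$, satisfies
$$\sum_{v\in U}(\deg_{E'}(v)-1)\,x_v\ \ge\ |E'|-|U|+1. \tag{1}$$

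**Proposition 1 ([8]).** *$P(G)$ contains the indicator vector of every feedback vertex set and has a polynomial-time separation oracle.*

**Proposition 2 ([9]).** *Given a point $z$ in the independent set polytope of a matroid, one can sample in polynomial time an independent set $K$ with $\Pr[v\in K]=z_v$ and $\Pr[T\cap K=\emptyset]\le\prod_{v\in T}(1-z_v)$ for all $T$. Consequently, upper-tail Chernoff bounds hold for each $|T\setminus K|$.*

**Proposition 3 ([14]).** *Fix integers $d,b\ge2$ and let $r=db$. Given an $r$-uniform hypergraph on a set $N$, it is NP-hard to distinguish the following cases.*

- *Yes: Some labelling $\chi:N\to[d]$ uses each label at least $b-1$ times in every hyperedge.*
- *No: Every labelling $\chi:N\to[d]$ is constant on some hyperedge.*

In the Yes case, each label occurs at most $b+d-1$ times in any hyperedge.

## 4 Feedback Vertex Set with Many Colours

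### 4.1 A matroid of induced forests

The induced forests of a graph do not form a matroid. We show that each point of $P(G)$ selects a subfamily that does, at the cost of a factor 3.

Let $\gamma(U)$ be the dimension of the cycle space of $G[U]$. If $G[U]$ is connected, then $\gamma(U)=|E[U]|-|U|+1$. The cycle spaces of $G[U]$ and $G[W]$ intersect in that of $G[U\cap W]$, and both lie in that of $G[U\cup W]$. Hence $\gamma$ is supermodular.

For $x\in P(G)$, put $L=\{v:x_v<1/3\}$ and
$$Q=\{y\in[0,1]^V:\ y_v=1\text{ for }v\notin L,\quad y(U)\ge\gamma(U)\text{ for }U\subseteq L\}.$$

**Lemma 1.** *The vector $\min\{1,3x\}$ lies in $Q$. Every integral point of $Q$ is a feedback vertex set. Moreover, $\{\mathbf 1-y:y\in Q\}$ is the independent set polytope of a matroid with a polynomial-time rank oracle.*

*Proof.* We must show $3x(U)\ge\gamma(U)$ for $U\subseteq L$. Both sides add over components, so assume that $G[U]$ is connected and has a cycle. Removing a vertex of degree one leaves $\gamma$ unchanged, so assume that all degrees in $G[U]$ are at least two. With these degrees, (1) for $E'=E[U]$ rearranges to
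$$x(U)\ \ge\ 1+\sum_{v\in U}(\deg(v)-2)\left(\tfrac12-x_v\right)\ \ge\ 1+\frac16\sum_{v\in U}(\deg(v)-2)\ =\ \frac{\gamma(U)+2}{3}.$$

If the indicator of $S$ lies in $Q$, then $V\setminus S\subseteq L$. The constraint for this set gives $\gamma(V\setminus S)=0$.

Finally, $f(U)=|U|-\gamma(U)$ is integral and submodular on subsets of $L$, with $f(\emptyset)=0$ and $f(\{v\})=1$. It is nonnegative because $Q\ne\emptyset$. By Edmonds' theorem, $\{z\ge0:z(U)\le f(U)\text{ for all }U\subseteq L\}$ is a matroid polytope. Its rank function is $\min_{U\subseteq W\subseteq L}f(W)$, which is computable by submodular minimization. The vertices outside $L$ are loops. ∎

Since $\gamma$ is supermodular, the sets tight at a point of $Q$ are closed under union and intersection. Their constraints are therefore spanned by those of a chain.

### 4.2 The algorithms

*Proof of Theorem 1(a).* Find $x\in P(G)$ with $x(V_i)\le k_i$ for all $i$. If there is none, the budgets cannot be met. Otherwise Lemma 1 gives $y\in Q$ with $y(V_i)\le3k_i$ for all $i$.

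Repeat the following steps. Move to an extreme point of the current system and freeze its integral coordinates. If the point is integral, output it. Otherwise, drop the constraint of a colour $i$ that has at most $3k_i+\Delta-1$ nonzero coordinates. Since zeros stay frozen, the output satisfies the claimed bounds.

Suppose that no remaining colour can be dropped, and let $X\ne\emptyset$ be the set of fractional coordinates. There are $|X|$ tight constraints that are linearly independent on $X$. We may take them to be a chain $U_1\subset\dots\subset U_a$ and a set $J$ of colours. Put $U_0=\emptyset$.

Each set $X\cap(U_j\setminus U_{j-1})$ is nonempty and has integral $y$-weight, so $y(X)\ge a$. For $i\in J$, the sum $\sum_{v\in X\cap V_i}(1-y_v)$ is the number of nonzero coordinates in $V_i$ minus $3k_i$. It is therefore at least $\Delta$, and so $\sum_{v\in X}(1-y_v)\ge|J|$.

Since $a+|J|=|X|$, both inequalities are equalities. Thus $X\subseteq U_a$, and each vertex of $X$ has exactly $\Delta$ colours from $J$. On $X$, the rows of $J$ then sum to $\Delta$ times the row of $U_a$. This contradicts independence. ∎

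*Proof of Theorem 1(b).* Let $s$ be the least integer for which some $x\in P(G)$ satisfies
$$x(V)=s,\qquad \lceil\alpha sn_i/n\rceil\le x(V_i)\le\lfloor\beta sn_i/n\rfloor\quad\text{for all }i.$$
Then $s$ is at most the optimum. If $3s\ge n$, output $V$. Otherwise set
$$\ell_i=\lceil3\alpha sn_i/n\rceil,\qquad m_i=\min\{n_i,3x(V_i)\},\qquad u_i=\min\{n_i,\lfloor3\beta sn_i/n\rfloor\}.$$
We have $\ell_i\le m_i\le u_i$ and $\sum_i m_i\le3s$. Also $\sum_i u_i\ge3s$. Indeed, if $3\beta s\ge n$, then $u_i=n_i$ for all $i$, and otherwise $u_i\ge3x(V_i)$ for all $i$.

Raise the coordinates of $\min\{1,3x\}$ until the class sums are $m_i$. Continue raising them, within the bounds $u_i$, until the total is $3s$. This shows that
$$\{y\in Q:\ y(V)=3s,\quad \ell_i\le y(V_i)\le u_i\text{ for all }i\}$$
is nonempty. An extreme point is determined by coordinate bounds, a chain, and members of the laminar family $\{V_1,\dots,V_t,V\}$. The incidence matrix of a union of two laminar families is totally unimodular. The extreme point is therefore integral, and it is an $(\alpha,\beta)$-unbiased feedback vertex set of size $3s$. ∎

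*Proof of Theorem 1(c).* Choose $x$ as in (a). Apply Proposition 2 to $z=\mathbf 1-\min\{1,3x\}$, and let $S=V\setminus K$. Then $\mathbb E\,c_i(S)\le3k_i$. Chernoff bounds and a union bound give the claim with probability at least $1/2$. Repeat until it holds. ∎

### 4.3 Hardness

*Proof of Theorem 2.* Use Proposition 3, with $d=3$ for FVS and $d=2$ for Vertex Cover.

**The construction.** For each $z\in N$ we grow a rooted tree with levels $X_0(z),\dots,X_d(z)$, where $X_0(z)$ consists of a dummy root. For $j=1,\dots,d$, consider every hyperedge $(z_1,\dots,z_r)$ and every tuple
$$(a_1,\dots,a_r)\in X_{j-1}(z_1)\times\dots\times X_{j-1}(z_r).$$
Give each $a_i$ one new child. These $r$ children form a new colour class, with budget $b+d-1$.

To obtain $G$, remove the dummy roots and join each vertex to all its remaining ancestors. The size is polynomial because $d$ and $r$ are constants. The treewidth is at most $d-1$, and for $d=2$ the graph is a forest of stars.

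**The Yes case.** Let $S=\bigcup_zX_{\chi(z)}(z)$. A class on level $j$ meets $S$ once for each occurrence of label $j$ in its hyperedge, so all budgets hold. Each vertex of $G-S$ has at most $d-2$ ancestors in $G-S$. Hence $G-S$ is a forest if $d=3$, and has no edges if $d=2$. Padding each class to its budget gives an unbiased solution of size $n(b+d-1)/r$.

**The No case.** Let $S$ be any solution. For each $z$, walk down from its dummy root through vertices outside $S$ for as long as possible. The walk cannot reach level $d$, since $G-S$ has no $d$-clique. It therefore ends at some $a_z\in X_{j-1}(z)$, with $j\le d$, whose children all lie in $S$. Put $\chi(z)=j$.

Some hyperedge $(z_1,\dots,z_r)$ has constant label. The class created for $(a_{z_1},\dots,a_{z_r})$ then lies entirely in $S$. So every solution contains all $r$ vertices of some colour, and the only unbiased solution is $V$.

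For both problems the gap is $db/(b+d-1)$, which tends to $d$ as $b$ grows. ∎

## 5 Feedback Vertex Set with a Constant Number of Colours

Theorem 3 will follow from this rounding theorem.

**Theorem 5.** *Let $x\in P(G)$, $w_1,\dots,w_t\in[0,1]^V$ and $0<\varepsilon\le1/2$. In time polynomial in the input size and $1/\varepsilon$, one can sample a feedback vertex set $S\subseteq\{v:x_v>0\}$ such that, with probability at least $1/2$,*
$$w_i(S)\le(2+6\varepsilon)\,w_i\cdot x+30t^4/\varepsilon^{11}\qquad\text{for all }i.$$

We first round iteratively while preserving the $t$ weights. This process can get stuck, but then its tight constraints form an almost binary tree. The tree lets us finish with a random process of small variance.

### 5.1 The reduction rules

We maintain a partial solution $S$, a hypergraph $(F,\mathcal E)$ on the undecided vertices, and a vector $q\in[0,1]^F$. Hyperedges may be repeated. The number $q_v$ is the intended probability of *keeping* $v$. Call $K\subseteq F$ *acyclic* if the incidence graph between $K$ and $\mathcal E$ is a forest.

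Write $a(X)=|X|+q(X)$, and define
$$h(A)=a(A)-\sum_{e\in\mathcal E}\bigl(a(e\cap A)-2\bigr)^+.$$
For fixed $q$, the function $h$ is submodular, because a convex function of a nonnegative modular function is supermodular. For fixed $A$, it is affine in $q\in[0,1]^F$: the term for $e$ is zero if $|e\cap A|\le1$, and is $a(e\cap A)-2$ otherwise.

Call $q$ *feasible* if $h(A)\ge1$ for all nonempty $A\subseteq F$. Call $A$ *tight* if $h(A)=1$.

Initially, let $S=\{v:x_v\ge1/2\}$, $F=V\setminus S$, $\mathcal E=E[F]$ and $q=\mathbf 1-2x$ on $F$. While $F\ne\emptyset$, apply the first applicable rule.

**Delete rule.** If $q_v\le\varepsilon$, add $v$ to $S$ and remove it from $F$ and from all hyperedges.

**Keep rule.** If $q_v=1$, replace the hyperedges containing $v$ by their union. Then remove $v$ from this union and from $F$.

**Move rule.** Replace $q$ by an extreme point of the polytope of feasible vectors with the same values $w_1\cdot q,\dots,w_t\cdot q$. If now $q\in(\varepsilon,1)^F$, stop.

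**Lemma 2.** *The following hold throughout.*

1. *The vector $q$ is feasible.*
2. *If $K\subseteq F$ is acyclic, then $S\cup(F\setminus K)$ is a feedback vertex set of $G$.*
3. *For all $i$, $\ w_i(S)+(1+3\varepsilon)\sum_{v\in F}w_i(v)(1-q_v)\le(2+6\varepsilon)\,w_i\cdot x$.*

*Proof.* Initially,
$$h(A)=\sum_{v\in A}\bigl(1-(\deg_{E[A]}(v)-1)q_v\bigr).$$
Each isolated vertex of $G[A]$ contributes at least 1. If there are other vertices, they contribute at least 2 in total, by (1). The other two statements are immediate at the start.

The Move rule preserves all three statements. So does the Delete rule, since $(1+3\varepsilon)(1-\varepsilon)\ge1$.

Consider the Keep rule, which does not affect the third statement. If some $u\ne v$ lay in two hyperedges containing $v$, then
$$h(\{u,v\})\le(3+q_u)-2(1+q_u)<1.$$
So these hyperedges meet only in $v$. The rule therefore contracts a star in the incidence graph without creating parallel edges. If $K$ is acyclic afterwards, then $K\cup\{v\}$ was acyclic before.

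For feasibility, take a nonempty $A\not\ni v$ and put
$$h_0=a(A)-\sum_{e\not\ni v}(a(e\cap A)-2)^+,\qquad \sigma=\sum_{e\ni v}a(e\cap A).$$
The new value at $A$ is $\min\{h_0,\ h_0+2-\sigma\}$. In terms of the old function, $h_0\ge h(A)\ge1$ and $h_0+2-\sigma=h(A\cup\{v\})\ge1$. ∎

All vertices with $x_v=0$ are kept before the first Move, so none enters the solution. If $|F|\le1$ at the end, output $S\cup F$. From now on, $|F|\ge2$ and $q\in(\varepsilon,1)^F$ is the final extreme point.

### 5.2 The structure of the reduced instance

**Lemma 3.** *One can find in polynomial time a laminar family $\mathcal L$ of at least $|F|-t$ tight sets whose gradients $\nabla_qh(A)$ are linearly independent. No singleton is tight.*

*Proof.* A singleton has value $1+q_v>1$. No coordinate bound is tight, so the gradients of the tight sets have rank at least $|F|-t$.

If tight sets $A$ and $B$ intersect, submodularity and feasibility make $A\cap B$ and $A\cup B$ tight. The expression
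$$h(A)+h(B)-h(A\cap B)-h(A\cup B)$$
is affine in $q$, nonnegative on the cube, and zero at our interior point. It is therefore identically zero, and the gradients satisfy the same relation. By standard uncrossing [19, Chapter 4], the gradients of any maximal laminar family of tight sets span those of all tight sets. Take a basis.

A maximal family can be built greedily. First test $F$. In the inclusion tree of the current family together with $F$ and the singletons, any further set is a union of at least two, but not all, children of a node. Guess two included children and one excluded child, and apply submodular minimization. ∎

Let $\mathcal T$ be the inclusion tree of $\mathcal L$, the set $F$ and the singletons. The children of an internal node partition it, and each child is either a singleton or a member of $\mathcal L$. An internal node is *regular* if it belongs to $\mathcal L$ and has exactly two children. Other internal nodes are *irregular*. A hyperedge *crosses* a node if it meets at least two of its children.

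**Lemma 4.** *Let $U$ be a regular node with children $A$ and $B$. Each crossing hyperedge $e$ has exactly one vertex $u_e$ in $A$ and one vertex $v_e$ in $B$. Call such an $e$ a link, with ends $u_e$ and $v_e$. There is at least one link and there are at most $3/(2\varepsilon)$. The sets $T_A=\{u_e\}$ and $T_B=\{v_e\}$ of ends satisfy $q(T_A)+q(T_B)\le1$. If $|A|\ge2$, then also*
$$\sum_{\text{links }e}q_{u_e}+q(T_B)\le1. \tag{2}$$

*Proof.* For any disjoint sets $A_1,\dots,A_m$ and any $q\in[0,1]^F$, the definition of $h$ gives
$$\sum_jh(A_j)-h\Bigl(\bigcup_jA_j\Bigr)=\sum_{e}\Bigl(\sum_j\min\{a(e\cap A_j),2\}-2\Bigr), \tag{3}$$
where $e$ ranges over the hyperedges meeting at least two of the sets. At our point $q$, every term on the right is positive.

For two disjoint tight sets the left side is at most 1. A hyperedge that meets both, and has two vertices in one of them, would contribute more than 1. Hence:

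$(*)$ *A hyperedge meeting two disjoint tight sets has exactly one vertex in each.*

For the first claim, it remains to consider $A\in\mathcal L$ and $B=\{v\}$. The left side of (3) is then $1+q_v$. A crossing hyperedge with two vertices in $A$ contributes exactly $1+q_v$, so it would be the only crossing hyperedge. Then (3) would give $h(U)=h(A)$ for every $q$, contradicting the independence of the gradients.

Put $\theta(\{v\})=q_v$, and $\theta(X)=0$ if $|X|\ge2$. Equation (3) becomes
$$\sum_e(q_{u_e}+q_{v_e})=1+\theta(A)+\theta(B).$$
This gives both bounds on the number of links. If $B$ is a singleton, there are at least two links, since a single link would have $q_{u_e}\ge1$. Thus $\sum_eq_{v_e}\ge q(T_B)+\theta(B)$ in all cases, and the same holds for $A$. Both remaining inequalities follow. ∎

**Lemma 5.** *One can find $D_0\subseteq F$ with $|D_0|\le9t/\varepsilon$ such that:*

1. *$q_v\le1-\varepsilon$ for every $v\in F\setminus D_0$.*
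2. *A set $K\subseteq F\setminus D_0$ is acyclic if, at each regular node, at most one link has both ends in $K$.*

*Proof.* Let $m_U$ be the number of children of an internal node $U$. We have $\sum_U(m_U-1)=|F|-1$. Subtracting $|\mathcal L|\ge|F|-t$ gives
$$\sum_{U\in\mathcal L}(m_U-2)+\mathbf 1_{F\notin\mathcal L}\,(m_F-1)\le t-1.$$
So the irregular nodes have at most $3t$ children in total.

For each irregular $U$, put its singleton children into $D_0$. Also add $v$ whenever $e\cap A=\{v\}$ for a child $A$ and a hyperedge $e$ crossing $U$. Each such pair $(e,A)$ contributes at least $\varepsilon$ to the right side of (3), whose left side is at most $2m_U$. Hence $|D_0|\le3t(1+2/\varepsilon)\le9t/\varepsilon$.

A vertex outside $D_0$ is a singleton child of a regular node. The inequality $q(T_A)+q(T_B)\le1$ gives the first statement.

By $(*)$, no hyperedge has vertices outside $D_0$ in two children of an irregular node. Suppose that the incidence graph of $K$ has a cycle, and let $U$ be the lowest node containing all the vertices of $K$ on it. The cycle passes between children of $U$ through at least two distinct hyperedges. So $U$ is regular and has two links with both ends in $K$. ∎

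**Lemma 6.** *For each node $U$, one can compute a distribution $\mu_U$ on at most $|U|+1$ subsets $K\subseteq U$ such that $\Pr[v\in K]=q_v$ for all $v\in U$, and no link at or below $U$ has both ends in $K$.*

*Proof.* Represent a distribution by a partition of $[0,1)$ into intervals, one per outcome. A singleton needs one breakpoint. At an internal node, overlay the partitions of the children and take unions of outcomes. This uses at most $|U|$ breakpoints.

At a regular node, first reorder the intervals. For $A$, put the outcomes meeting $T_A$ first. For $B$, put the outcomes meeting $T_B$ last. These two events are then disjoint, because $q(T_A)+q(T_B)\le1$. ∎

The distribution $\mu_F$ has the right expectations, but its variance may be large. We therefore use Lemma 6 only on pieces of small weight. Between pieces, we use the fact that Lemma 5 allows one link to survive.

### 5.3 The sampling algorithm

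Set
$$\tau=\frac{\varepsilon^5}{4t^2},\qquad\lambda=\frac{\varepsilon^9}{4t^3},\qquad Y_i=\sum_{v\in F}w_i(v)(1-q_v),\qquad\kappa_i=Y_i+\frac t\lambda .$$
Let $\omega(v)=\sum_iw_i(v)/\kappa_i$ for $v\in F\setminus D_0$, and let $\omega=0$ on $D_0$. Then $\omega(v)\le\lambda$, and Lemma 5 gives $\omega(F)\le t/\varepsilon$.

**Step 1: Form blocks.** Call a node $U$ *large* if $\omega(U)>\lambda$. No singleton is large. The maximal nodes that are not large partition $F$, and we call them *blocks*.

If a regular node has exactly one large child $A$, its other child $B$ is a block. We say that $B$ is *attached* to $A$.

The large nodes form a subtree with at most $t/(\varepsilon\lambda)$ leaves. So at most $2t/(\varepsilon\lambda)$ large regular nodes have zero or two large children. Put one end of every link of these nodes into a set $D_1$. By Lemma 4,
$$|D_1|\le3t/(\varepsilon^2\lambda)=12t^4/\varepsilon^{11}.$$

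Number the blocks $B_1,B_2,\dots$ in depth-first order, visiting large children first. A block attached to $A$ then comes after all blocks inside $A$.

**Step 2: Discard influential blocks.** For an attached block $B_l$, let $e$ range over the links of its parent, with $u_e$ the end outside $B_l$. Define
$$s_l=\sum_eq_{u_e},\qquad p_l=\Pr_{K\sim\mu_{B_l}}[K\cap T_{B_l}\ne\emptyset],\qquad \pi_l=\min\{p_l,1-p_l\},\qquad\bar r_l=\frac{p_l}{1-s_l/2}.$$
We have $p_l,s_l\ge\varepsilon$, and (2) gives $p_l+s_l\le1$. Hence $\bar r_l\le1$ and $\pi_l\ge\min\{p_l,s_l\}\ge\varepsilon$. This yields the contraction on which the proof rests:
$$\frac{\bar r_ls_l}{2\pi_l}=\frac{p_ls_l}{(2-s_l)\pi_l}\le\max\{p_l,s_l\}\le1-\varepsilon. \tag{4}$$

Define a matrix $R$ by
$$R_{lj}=\frac{\bar r_l}{2\pi_l}\sum_{e:\,u_e\in B_j}q_{u_e}$$
for attached $B_l$, with zero rows for the other blocks. It is strictly lower triangular, and its row sums are at most $1-\varepsilon$. Thus $\Gamma=\sum_{k\ge0}R^k$ has row sums at most $1/\varepsilon$.

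The *influence* of $B_j$ is
$$I_j=\frac1\varepsilon\sum_l\omega(B_l)\Gamma_{lj}.$$
Then $\sum_jI_j\le t/\varepsilon^3$. Discard each block with $I_j>\tau$, and let $D_2$ be the union of these blocks. We get $\omega(D_2)\le\lambda t/(\varepsilon^3\tau)=\varepsilon$.

**Step 3: Sample.** Choose sets $K_l\subseteq B_l$ in order, and let $K$ be their union.

- If $B_l$ is discarded, take $K_l=\emptyset$.
- Otherwise, if $B_l$ is not attached, draw $K_l$ from $\mu_{B_l}$.
- Otherwise, let $N_l$ be the number of its links whose end $u_e$ has been chosen. Draw a bit $Z_l$ that equals 1 with probability $r_l(1-N_l/2)^+$. Draw $K_l$ from $\mu_{B_l}$, conditioned on meeting $T_{B_l}$ if $Z_l=1$, and on missing it if $Z_l=0$.

The constants $r_l\in[0,\bar r_l]$ are fixed beforehand by Lemma 7. The output is
$$S\cup(F\setminus K)\cup D_0\cup D_1.$$

#### Proof of correctness

The set $K\setminus(D_0\cup D_1)$ meets the condition of Lemma 5. Inside a block, this follows from Lemma 6. At the parent of an attached block $B_l$, either at most one link has its end $u_e$ in $K$, or $K_l$ misses $T_{B_l}$. At every other regular node, each link has an end in $D_1$. By Lemma 2, the output is always a feedback vertex set.

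It remains to bound its weights. For $v$ in an attached block $B_l$, let $q_v^1$ and $q_v^0$ be its probabilities under the two conditional distributions. Since $q_v=p_lq_v^1+(1-p_l)q_v^0$,
$$q_v^1+q_v^0\le q_v/\pi_l. \tag{5}$$

**Lemma 7.** *In randomized polynomial time, one can choose $r_l\in[0,\bar r_l]$ so that, with probability at least $3/4$, the resulting process satisfies $|\Pr[v\in K]-q_v|\le\varepsilon^2q_v$ for all $v\in F\setminus D_2$.*

*Proof.* Treat the undiscarded blocks in order. Those that are not attached have exact marginals. For an attached block, (5) shows that it suffices to achieve
$$|\Pr[Z_l=1]-p_l|\le\varepsilon^2\pi_l.$$

Put $\varphi=\mathbb E(1-N_l/2)^+$, so that $\Pr[Z_l=1]=r_l\varphi$. By induction, $\mathbb EN_l\le(1+\varepsilon^2)s_l$. Hence (4) gives
$$\bar r_l\varphi\ge p_l-\varepsilon^2\bar r_ls_l/2\ge p_l-\varepsilon^2\pi_l.$$

Estimate $\varphi$ by the average $\hat\varphi$ of $O(\varepsilon^{-6}\log n)$ independent simulations of the earlier blocks. With probability at least $3/4$, all estimates have error at most $\varepsilon^3\le\varepsilon^2\pi_l$. Set $r_l=\min\{\bar r_l,p_l/\hat\varphi\}$, reading $p_l/0$ as $\infty$.

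Since $r_l\le1$, we have $r_l\varphi\le p_l+\varepsilon^3$. If $r_l=\bar r_l$, the lower bound was shown above. Otherwise $r_l\hat\varphi=p_l$, so $r_l\varphi\ge p_l-\varepsilon^3$. ∎

**Lemma 8.** *For any fixed constants $r_l\in[0,\bar r_l]$, the variable $f_i=w_i(K\setminus D_0)/\kappa_i$ has variance at most $\varepsilon^2/(4t)$.*

*Proof.* Fix $K_1,\dots,K_{j-1}$ and two possible values of $K_j$. Couple the two continuations as follows. A later block that is not attached receives the same outcome in both. For a later attached, undiscarded block, use the same uniform number to determine the two bits. Independently, draw one sample from each conditional distribution, and use these two samples in both continuations.

Let
$$\delta_l=\max_{v\in B_l}\frac{\Pr[\text{the continuations disagree on }v]}{q_v}.$$
Then $\delta_l=0$ for $l<j$, and $\delta_j\le1/\varepsilon$. The function $N\mapsto(1-N/2)^+$ is $\tfrac12$-Lipschitz. So the two bits of a later block $B_l$ differ with probability at most
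$$\frac{\bar r_l}2\sum_e\Pr[\text{the continuations disagree on }u_e]\le\pi_l\sum_kR_{lk}\delta_k.$$
Given that the bits differ, a disagreement on $v\in B_l$ has probability at most $q_v^1+q_v^0$. By (5), $\delta_l\le\sum_kR_{lk}\delta_k$ for all $l>j$. Induction gives $\delta_l\le\Gamma_{lj}/\varepsilon$.

The two conditional expectations of $f_i$ therefore differ by at most $\sum_l\omega(B_l)\delta_l\le I_j$. In the Doob martingale that reveals $K_1,K_2,\dots$, the $j$th increment thus has absolute value at most $I_j$. It is zero if $B_j$ is discarded. Martingale increments are orthogonal, so
$$\operatorname{Var}f_i\le\sum_{j:\,I_j\le\tau}I_j^2\le\frac{\tau t}{\varepsilon^3}=\frac{\varepsilon^2}{4t}.\qquad∎$$

*Proof of Theorem 5.* Suppose that the calibration in Lemma 7 succeeds. For $v\in F\setminus(D_0\cup D_2)$, Lemma 5 gives
$$\Pr[v\notin K]\le1-q_v+\varepsilon^2\le(1+\varepsilon)(1-q_v).$$
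Also $w_i(D_2\setminus D_0)\le\varepsilon\kappa_i$. By Lemma 8 and Chebyshev's inequality, with probability at least $3/4$ every $f_i$ is within $\varepsilon$ of its mean. So, with overall probability at least $1/2$, for all $i$,
$$w_i\bigl((F\setminus K)\cup D_0\cup D_1\bigr)\le(1+\varepsilon)Y_i+2\varepsilon\kappa_i+|D_0|+|D_1|\le(1+3\varepsilon)Y_i+\frac{30t^4}{\varepsilon^{11}}.$$
Add $w_i(S)$ and apply Lemma 2. ∎

#### Analysis of the running time

Every Move except the last is followed by the removal of a vertex, so there are $O(n)$ rule applications. Each Move is a linear program whose separation problem is submodular minimization. It multiplies the common denominator of $q$ by a number of polynomial bit length, so all numbers keep polynomial size. The tree and the distributions are explicit, and Lemma 7 uses polynomially many simulations.

### 5.4 Removing the additive error

*Proof of Theorem 3.* Assume $\varepsilon\le1/2$ and put $C=30t^4/\varepsilon^{11}$. Call $v$ *heavy* if $w_i(v)>\varepsilon k_i/C$ for some $i$. A solution within the budgets has at most $tC/\varepsilon$ heavy vertices.

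For each set $S_0$ of at most this many heavy vertices, look for $x\in P(G-S_0)$ that vanishes on the other heavy vertices and satisfies $w_i\cdot x\le k_i-w_i(S_0)$ for all $i$. If every attempt fails, the budgets cannot be met.

Otherwise, apply Theorem 5 to $G-S_0$. Use the weights $Cw_i/(\varepsilon k_i)$ on vertices that are not heavy, and zero on heavy vertices. If $k_i=0$, use the zero function, since $w_i$ then vanishes on the support of $x$. Repeat until the guarantee holds. The resulting set $S$ satisfies
$$w_i(S_0\cup S)\le w_i(S_0)+(2+6\varepsilon)\bigl(k_i-w_i(S_0)\bigr)+\varepsilon k_i\le(2+7\varepsilon)k_i.$$
There are $n^{O(t^5/\varepsilon^{12})}$ choices of $S_0$. Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. ∎

## 6 Treewidth Deletion and Odd Cycle Transversal

*Proof of Theorem 4.* Use Proposition 3 with $b=d$, for an arbitrarily large constant $d$.

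**The construction.** For each $z\in N$, take a base graph with two terminals $h_0(z)$ and $h_d(z)$. For Treewidth-$\eta$ Deletion, it is $K_{\eta+2}$ without the edge between the terminals. For Odd Cycle Transversal, it is a single edge between the terminals. Add new vertices $h_1(z),\dots,h_{d-1}(z)$. All the vertices so far form one colour with budget zero.

For each hyperedge $(z_1,\dots,z_r)$ and each $j\in[d]$, add a colour class of $r$ new vertices with budget $2d-1$. Its $i$th vertex is adjacent to $h_{j-1}(z_i)$ and $h_j(z_i)$. Let the *bundle* $X_j(z)$ consist of all the vertices placed in this way between $h_{j-1}(z)$ and $h_j(z)$.

**The Yes case.** Deleting $\bigcup_zX_{\chi(z)}(z)$ respects the budgets. Every 2-connected subgraph that remains lies in a base graph or in a graph $K_{2,m}$. So the remainder has treewidth at most $\eta$ in the first construction, since $\eta\ge2$. In the second construction it is bipartite.

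**The No case.** Let $S$ be a solution that avoids the colour of budget zero. If every bundle of some $z$ keeps a vertex, its terminals are joined by a path of length $2d$. This completes a subdivision of $K_{\eta+2}$ in the first construction, and an odd cycle in the second. Hence each $z$ has a label $\chi(z)$ with $X_{\chi(z)}(z)\subseteq S$. A hyperedge with constant label gives a whole colour class inside $S$.

The gap is $d^2/(2d-1)>d/2$, which exceeds any given constant for large $d$. ∎

## 7 Conclusion

For a fixed number of subgroups, a guarantee for every subgroup costs almost nothing in the approximation ratio of FVS. For arbitrarily many disjoint subgroups, it raises the ratio from 2 to exactly 3, assuming P ≠ NP.

Several questions remain open. Can Theorem 3 be made deterministic, or achieve ratio exactly 2? How large must the budgets be, in terms of $t$, before a ratio below 3 is possible in polynomial time? Theorem 5 shows that a sufficiently large multiple of $t^4$ is enough. Finally, the proof of Theorem 4 needs a target class that contains every $K_{2,m}$. Does budgeted deletion to outerplanar graphs, with disjoint colours, have a constant ratio?
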